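\documentclass[a4paper,notitlepage,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal Recovery of the Network Structure in\\ High-Frequency-Based Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many trading days are needed to recover the unknown network of a network HEAVY or network GARCH model exactly. For $N$ stocks with degrees between $\delta$ and $d$, the minimax number of days in the stationary model has order $d^2\log N/v(\delta)$. Here $v(\delta)=1$ if the volatility of an isolated stock has finite variance. Otherwise that volatility has a Kesten tail index $\kappa\in(1,2]$, and $v(\delta)$ equals $\log(e\delta)$ for $\kappa=2$ and $\delta^{2-\kappa}$ for $\kappa<2$. Heavy tails therefore shorten the required sample from $d^2\log N$ to $d^{\kappa}\log N$ when degrees are comparable, while stocks of low degree can remove the whole gain. The estimator requires no incoherence, eigenvalue or mixing condition. A polynomial-time version loses at most a factor $\log(2d)$, and loses nothing if the innovations have a thin left tail. For undirected networks, the order $d^2\log N$ remains optimal when volatility is integrated or explosive.
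\end{abstract}

\textit{MOS subject classification:} 62M10, 62C20, 62H22, 60G70

\section{Introduction}

Volatility is transmitted from one asset to another, and risk management depends on knowing the routes that it takes \citep{DY}. Network time series models describe these routes by an adjacency matrix. \cite{Zhu} let each series respond to the average of its neighbors, and \cite{Zhou} carried this idea over to GARCH models. \cite{YLW} combined it with the HEAVY model of \cite{SS}, in which volatility is driven by realized measures computed from intraday prices. Their network HEAVY model has eight parameters, whatever the number of stocks.

This parsimony has a price: the network must be supplied in advance. \cite{YLW} link two stocks when they share an industry. An industry code is only a guess at the true network, so one would like to read the network from the data. A sample of a few hundred days may have to serve for thousands of stocks. The basic question is then how long the sample must be.

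Several papers estimate sparse volatility dependence. \cite{Poignard} studied penalized estimation and support recovery for multivariate ARCH models. \cite{Shin} and \cite{CLZ} obtained error bounds for robust estimators under moment conditions on the data, and the latter paper also gives a minimax lower bound for coefficient estimation. The closest work is \cite{Song}, who recovers an unknown network in a log-linear realized GARCH--It\^o model. That theory assumes $N^2(\log T)^2=o(T)$, where $T$ is the number of days, together with sub-exponential tails, mixing and irrepresentability. \cite{NO} report that a learned network forecasts better than a sector network, but they do not derive selection consistency.

Outside finance, the sample size needed to learn a graph has been studied for Ising models \citep{SW,Bresler,KM}, linear diffusions \citep{BIM}, diffusions with multiplicative noise \citep{CSY} and Hawkes processes \citep{Link}. The network HEAVY model has two features that shape the answer here. Each link has weight $1/d_i$, so links become faint as degrees grow. At the same time, the recursion generates power-law bursts of volatility \citep{Kesten,Goldie}, during which a faint link can become conspicuous. That heavy-tailed regressors may help sparse recovery is known in compressed sensing \citep{LZ}, where the design is independent and is chosen by the statistician. Here the bursts travel through the unknown network and can hide the link that they would otherwise reveal.

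This paper makes three contributions. First, we prove matching upper and lower bounds of order
\[
\frac{d^2\log N}{v(\delta)}
\]
for exact recovery, where $\delta$ and $d$ bound the nonzero degrees and $v$ is defined in (\ref{v}). To our knowledge, this is the first sharp sample size for recovering a volatility network. It shows a phase transition at tail index two, and it shows that the smallest degree matters as well as the largest. Secondly, we give a polynomial-time estimator that attains this order up to a factor $\log(2d)$, and attains it exactly under a left-tail condition. Thirdly, we find the optimal order for undirected networks without any stationarity condition.

Section 2 describes the model and the recovery problem. Section 3 constructs the estimators and states the theorems. Section 4 discusses three network structures, and Section 5 concludes. The Appendix contains the proofs.

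\section{Network HEAVY model with unknown structure}

Let $A=(a_{ij})$ be an $N\times N$ matrix of zeros and ones with zero diagonal, where $N\ge4$. Stock $i$ has neighbor set $S_i=\{j:a_{ij}=1\}$ and degree $d_i=|S_i|$. Put $W=(w_{ij})$ with $w_{ij}=a_{ij}/d_i$, and $w_{ij}=0$ if $d_i=0$. Write $X_{it}$ for the realized measure and $r_{it}$ for the return. In multiplicative error form, the model of \cite{YLW} is
\begin{align}
X_{it}&=\mu_{it}\eps_{it}, & \mu_{i,t+1}&=\omega+\alpha X_{it}+\lambda (WX_t)_i+\beta\mu_{it},\label{RM}\\
r_{it}&=h_{it}^{1/2}z_{it}, & h_{i,t+1}&=\omega_r+\alpha_r X_{it}+\lambda_r (WX_t)_i+\beta_r h_{it}.\label{ret}
\end{align}
We leave the parameters of (\ref{RM}) without subscripts because this equation drives the system. With $X_{it}=r_{it}^2$, equation (\ref{RM}) is the network GARCH model. Let $\F_t$ be generated by the innovations up to day $t$, and set $\rho=\alpha+\lambda+\beta$ and $\bar\omega=\omega/(1-\beta)$.

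\begin{assum}\label{A1}
The eight parameters are positive, and $\beta,\beta_r<1$. The pairs $(z_{it},\eps_{it})$ are independent copies of a pair $(z,\eps)$ with $\E z=0$ and $\E z^2=1$. The variable $\eps$ is positive and has a density, $\E\eps=1$ and $\E(\eps^2\log^+\eps)<\infty$.
\end{assum}

\begin{assum}\label{A2}
We have $\rho<1$, and the data come from the stationary solution of (\ref{RM})--(\ref{ret}).
\end{assum}

Under Assumption \ref{A2}, $\mu_{it}\ge\bar\omega$ and $\E\mu_{it}\le\omega/(1-\rho)$. The variance may be infinite. For $1\le\delta\le d<N$, let $\G(N,\delta,d)$ be the set of networks, directed or not, in which every nonzero degree lies in $[\delta,d]$. Let $\G_s(N,\delta,d)$ be the subset of symmetric networks. For a class $\G$, define $T^*(\G)$ as the smallest $T$ for which some estimator based on $(X_t,r_t)_{t\le T}$ satisfies
\[
\max_{A\in\G}\PP_A(\widehat A\ne A)\le 1/4 .
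\]

The answer depends on
\[
m_2=\E(\beta+\alpha\eps)^2=(\alpha+\beta)^2+\alpha^2\var(\eps).
\]
If $\rho<1$ and $m_2\ge1$, convexity gives a unique $\kappa\in(1,2]$ with $\E(\beta+\alpha\eps)^\kappa=1$. This is the tail index of the volatility of a stock without neighbors. Define
\begin{equation}\label{v}
v(\delta)=\begin{cases}1,& m_2<1,\\ \log(e\delta),& m_2=1,\\ \delta^{2-\kappa},& m_2>1.\end{cases}
\end{equation}
In all cases $1\le v(\delta)\le\delta$.

\begin{remark}\label{rem1}
The role of $v$ can be explained informally. When $X_{jt}=x$, the link from $j$ adds about $x/d$ to the volatility of $i$. The same burst adds up to $x/\delta$ to other neighbors of $i$, and they pass it on to $i$. In the least favorable network the relative effect of the link is thus about $\min(x,\delta)/d$. The mean square of this quantity has order $v(\delta)/d^2$.
\end{remark}

\section{Estimation of the network}

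The estimators use only the realized measures. For $a,b>0$ put $\chi(a,b)=(a-b)/(a+b)$. Let $L=\log(NT)$, $I_0=\{t:T/2<t\le T\}$, and
\[
Y^b_{jt}=\sum_{s=1}^{t-1}b^{t-1-s}X_{js}.
\]
A \emph{candidate} $m$ for stock $i$ consists of a set $S(m)\subset\{1,\ldots,N\}\setminus\{i\}$ and four numbers $p_0,p_1,p_2,b$ from the grid $\{e^{k/T^2}:k\in\mathbb Z\}\cap[1/T,T]$. Its fitted values are
\[
m_t=p_0+p_1Y^b_{it}+\frac{p_2}{|S(m)|}\sum_{j\in S(m)}Y^b_{jt},
\]
where the last term is zero if $S(m)$ is empty. For a threshold $\tau=C_\tau L$, two candidates are compared through
\begin{equation}\label{test}
\Lambda_i(m,m')=\sum_{t\in I_0}\chi(m_t,m'_t)\,\chi\big(\sqrt{m_tm'_t},X_{it}\big)+\tau\{|S(m)|-|S(m')|\}.
\end{equation}
We say that $m'$ \emph{beats} $m$ if $\Lambda_i(m,m')>0$. A \emph{winner} is a candidate that beats every candidate with a different set. Since $\Lambda_i$ is antisymmetric, all winners have the same set. This set defines row $i$ of the estimator $\widehat A$, and the row is zero if there is no winner. Selection by bounded pairwise tests follows \cite{Birge} and \cite{BBS}.

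The lower bounds need a condition on the smoothness of the innovation law.

\begin{assum}\label{A3}
(a) There is $C<\infty$ such that, for all $a,b>0$, the Kullback--Leibler divergence of the law of $(\sqrt a\,z,b\eps)$ from that of $(z,\eps)$ is at most $C\{(a-1)^2/a+(b-1)^2/b\}$. (b) Either $\beta_r\ge\beta$ or $\E\eps^{-2}<\infty$.
\end{assum}

Part (a) holds, for example, if $z$ is normal and independent of a gamma, lognormal or inverse Gaussian $\eps$. The constants below may depend on the parameters and on the innovation law. They never depend on $N,T,\delta,d$ or $A$. In the upper bounds, $C_\tau$ is any sufficiently large constant, and $C$ may depend on it.

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $T\ge Cd^2\log N/v(\delta)$, then $\PP_A(\widehat A\neq A)\le1/N$ for every $A\in\G(N,\delta,d)$.

(ii) Let Assumption \ref{A3} also hold. There are $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $2\le\delta<d\le\sqrt N$ and $T\le cd^2\log N/v(\delta)$, then every estimator errs with probability at least $1/2$ for some $A\in\G_s(N,\delta,d)$. This is so even if the parameters and the innovation law are known.

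Consequently, under the conditions of (ii) on the model and on $(N,\delta,d)$,
\[
T^*\{\G(N,\delta,d)\}\asymp T^*\{\G_s(N,\delta,d)\}\asymp
\begin{cases}d^2\log N,& m_2<1,\\ d^2\log N/\log(e\delta),& m_2=1,\\ d^2\delta^{\kappa-2}\log N,& m_2>1.\end{cases}
\]
\end{thm}

\begin{remark}
The estimator $\widehat A$ does not use $\delta$, $d$ or $\kappa$. On the event $\widehat A=A$, every estimate, test or forecast computed from $\widehat A$ coincides with the one computed from the true network.
\end{remark}

\begin{remark}
If only $X$ is observed, the proof of (ii) uses Assumption \ref{A3}(a) only for the marginal law of $\eps$, and does not use (b). Hence Theorem \ref{T1} also covers the Gaussian network GARCH model, in which $\eps\sim\chi^2_1$ and the signs of the returns carry no information.
\end{remark}

We next replace the search over all sets by a search over a short list. Fix a stock $i$, a grid point $(p_0,p_1,p_2,b)$ and a trial degree $n\le d$. Put $B_t=p_0+p_1Y^b_{it}$ and $Z_{jt}=p_2Y^b_{jt}/n$ for $j\ne i$. Let $K\ge2$ and $0<\eta\le1/(14K)$ be constants.

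One \emph{pass} takes a set $\widetilde S$, an integer $k\ge1$ and an interval $I\subset I_0$. It maintains numbers $\theta_j$ and weights $u_j=1/(1+e^{-\theta_j})$ for $j\ne i$. Initially $\theta_j=\log N$ for $j\in\widetilde S$, and $\theta_j=-\log N$ otherwise. On each day $t\in I$ it does the following.
\begin{enumerate}
\item Record $u_{jt}=u_j$, find the unique positive solution of
\begin{equation}\label{fix}
\widehat m_t=B_t+\sum_j u_{jt}\min(Z_{jt},K\widehat m_t),
\end{equation}
and set $q_{jt}=\min(Z_{jt}/\widehat m_t,K)$ and $\psi_t=\chi(\widehat m_t,X_{it})$.
\item Add $-\eta\psi_tq_{jt}+7\eta^2q_{jt}^2\,\mathrm{sgn}(\theta_j)$ to each $\theta_j$.
\item If now $\|u-\one_{\widetilde S}\|_1>2k$, add $\log2$ to $\theta_j$ for $j\in\widetilde S$ and subtract $\log 2$ for $j\notin\widetilde S$.
\end{enumerate}
The output of the pass is $\{j:\sum_{t\in I}q_{jt}^2\one(u_{jt}>1/2)\ge\tau\}$.

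Start from the empty set and run $n_d=\lceil\log_2d\rceil+1$ passes with $k=2^{n_d-1},\ldots,2,1$, feeding each output into the next pass. In the \emph{split} version, the passes use consecutive disjoint intervals of length $\lfloor|I_0|/n_d\rfloor$. In the \emph{reuse} version, they all use $I_0$. The final set and the grid point form a candidate. List these candidates for all grid points and trial degrees, add all candidates with an empty set, and select a winner within the list. Call the resulting network $\widehat A^{\rm poly}$.

Multiplicative updates were applied to graph learning by \cite{KM}. Second-order corrections appear in \cite{CMS}, and restarts on shrinking balls in \cite{ANW}. The implicit truncation (\ref{fix}) and the sign-dependent correction in step 2 let us work without upper bounds on the regressors or on their second moments.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and take $K$ sufficiently large and then $\eta$ sufficiently small. Then $\PP_A(\widehat A^{\rm poly}\ne A)\le1/N$ for every $A\in\G(N,\delta,d)$ in each of the following cases:

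(i) the split version is used and $T\ge Cd^2\log(2d)\log N/v(\delta)$;

(ii) the reuse version is used, $\E e^{a/\eps}<\infty$ for some $a>0$, and $T\ge Cd^2\log N/v(\delta)$.

\noindent In both cases the computation takes $N^2T^{O(1)}$ real operations.
\end{thm}

Inverse Gaussian innovations satisfy the moment condition in (ii), and with an independent normal $z$ they satisfy Assumption \ref{A3}. For them the minimax order is attained in polynomial time.

Fitted values of $\rho$ are often close to one, so we finally drop Assumption \ref{A2}. A \emph{network candidate} is a collection $(m^1,\ldots,m^N)$ of candidates whose sets form a symmetric adjacency matrix. Compare two network candidates by summing (\ref{test}) over the stocks at which their sets differ. Let $\widehat A^{\rm sym}$ be the adjacency matrix of a network candidate that beats all those with another matrix, or zero if none does.

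\begin{thm}\label{T3}
Let Assumption \ref{A1} hold, let $\rho>0$ be arbitrary, and start (\ref{RM}) from $\mu_{i1}=\bar\omega$.

(i) If $T\ge Cd^2\log N$, then $\PP_A(\widehat A^{\rm sym}\ne A)\le1/N$ for every $A\in\G_s(N,1,d)$.

(ii) Suppose also that Assumption \ref{A3}(a) holds and $\E\eps^{-2}<\infty$. If $N\ge N_0$, $3\le d\le\sqrt N$ and $T\le cd^2\log N$, then every estimator based on $(X_t)_{t\le T}$ errs with probability at least $1/2$ for some $A\in\G_s(N,1,d)$.
\end{thm}

\section{Examples}

\textbf{Example 1} (Sector networks) Suppose that the stocks form fully connected sectors whose sizes are all of order $d$. Then $\delta\asymp d$, and for $m_2>1$ a sample of order $d^\kappa\log N$ suffices. The estimator need not be told that the network consists of sectors. This regime does not require heavy-tailed innovations. If $\eps$ is exponential and $(\alpha,\lambda,\beta)=(0.40,0.04,0.55)$, then $\rho=0.99$, $m_2=1.0625$ and $\kappa\approx1.6$.

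\medskip\noindent
\textbf{Example 2} (Dyad independence) In the first simulation design of \cite{YLW}, each degree is binomial with $N-1$ trials and success probability $20N^{-1}+0.5N^{-0.8}$. By Chernoff's bound, all degrees have order $N^{1/5}$ with probability tending to one. The network is therefore recovered from $O(N^{2/5}\log N)$ days in general, and from $O(N^{\kappa/5}\log N)$ days when $m_2>1$. Both numbers are of smaller order than $N$.

\medskip\noindent
\textbf{Example 3} (Hubs) Divide the market into groups with $\delta$ hubs and $d-1$ other stocks, and link each of these stocks to all hubs of its group. Add one link between two hubs in an unknown group. The proof of Theorem \ref{T1}(ii) shows that finding this link takes order $d^2\log N/v(\delta)$ days. For $\delta=2$ this is $d^2\log N$, however heavy the tails. A burst at one hub reaches the other through $d-1$ common neighbors, and the direct link is lost among them.

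\section{Conclusion}

The sample size needed to recover a volatility network is governed by its largest degree, its smallest nonzero degree and the tail index of a single GARCH recursion. The number of stocks enters only through its logarithm. Infinite variance, which is usually an obstacle to estimation, makes recovery faster when degrees are comparable.

Some questions remain. We do not know whether the factor $\log(2d)$ in Theorem \ref{T2}(i) can be removed for every innovation law. The tuning constants are not explicit and the parameter grid is large, so practical versions of the estimators need numerical study. We have also kept the cross-sectional independence of the innovations assumed by \cite{YLW}. With a common factor, bursts would tend to occur together, and the exponent may change.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{ANW} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{Advances in Neural Information Processing Systems} 25.
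\bibitem[Baraud et al.(2017)]{BBS} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 425--517.
\bibitem[Bento et al.(2010)]{BIM} Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. arXiv:1011.0415.
\bibitem[Birg\'e(2006)]{Birge} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\bibitem[Bresler(2015)]{Bresler} Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{Proc. STOC}.
\bibitem[Cesa-Bianchi et al.(2007)]{CMS} Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 321--352.
\bibitem[Chen et al.(2026)]{CSY} Chen, J., Shi, N. and Yue, X. (2026). Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907.
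\bibitem[Chen et al.(2025)]{CLZ} Chen, K., Lin, Y. and Zhu, Q. (2025). A robust and scalable estimation for high-dimensional volatility models. arXiv:2510.17578.
\bibitem[Diebold and Yilmaz(2014)]{DY} Diebold, F. X. and Yilmaz, K. (2014). On the network topology of variance decompositions. \emph{J. Econometrics} 182, 119--134.
\bibitem[Goldie(1991)]{Goldie} Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.
\bibitem[Hall et al.(2016)]{HRW} Hall, E. C., Raskutti, G. and Willett, R. (2016). Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.
\bibitem[Iglehart(1972)]{Igle} Iglehart, D. L. (1972). Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.} 43, 627--635.
\bibitem[Kesten(1973)]{Kesten} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
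\bibitem[Klivans and Meka(2017)]{KM} Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{Proc. FOCS}.
\bibitem[Li and Zhang(2013)]{LZ} Li, P. and Zhang, C.-H. (2013). Exact sparse recovery with L0 projections. \emph{Proc. KDD}.
\bibitem[Linkerh\"agner et al.(2026)]{Link} Linkerh\"agner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmani\'c, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
\bibitem[Nyabuto and Otto(2026)]{NO} Nyabuto, E. and Otto, P. (2026). Learning volatility dependence networks in UK equity markets using penalised spatiotemporal ARCH models. arXiv:2608.25588.
\bibitem[Poignard(2018)]{Poignard} Poignard, B. (2018). Sparse multivariate ARCH models: finite sample properties. arXiv:1808.05352.
\bibitem[Santhanam and Wainwright(2012)]{SW} Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58, 4117--4134.
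\bibitem[Shephard and Sheppard(2010)]{SS} Shephard, N. and Sheppard, K. (2010). Realising the future: forecasting with high-frequency-based volatility (HEAVY) models. \emph{J. Appl. Econometrics} 25, 197--231.
\bibitem[Shin et al.(2021)]{Shin} Shin, M., Kim, D., Wang, Y. and Fan, J. (2021). Factor and idiosyncratic VAR volatility matrix models for heavy-tailed high-frequency financial observations. arXiv:2109.05227.
\bibitem[Song(2026)]{Song} Song, X. (2026). Network realized GARCH--It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.
\bibitem[Yuan et al.(2022)]{YLW} Yuan, H., Li, G. and Wang, J. (2022). High-frequency-based volatility model with network structure. arXiv:2204.12933.
\bibitem[Zhou et al.(2020)]{Zhou} Zhou, J., Li, D., Pan, R. and Wang, H. (2020). Network GARCH model. \emph{Statist. Sinica} 30, 1723--1740.
\bibitem[Zhu et al.(2017)]{Zhu} Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.
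\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The positive constants $c$ and $C$ may change from line to line. In the lemmas they do not depend on $C_\tau$. Write $Y_{jt}=Y^\beta_{jt}$ and $\zeta_i=\mu_{i1}-\bar\omega\ge0$, so that
\begin{equation}\label{rep}
\mu_{it}=\bar\omega+\alpha Y_{it}+\lambda(WY_t)_i+\beta^{t-1}\zeta_i .
\end{equation}
For $j\in S_i$ and an interval $I$, define the share of the link and its accumulated square,
\[
s_{ijt}=\frac{\lambda X_{j,t-1}}{d_i\mu_{it}},\qquad V_{ij}(I)=\sum_{t\in I}s_{ijt}^2 .
\]
Note that $\sum_{j\in S_i}s_{ijt}\le1$.

We use two classical results. Let $\eps_0,\eps_1,\ldots$ be independent copies of $\eps$, and put
\[
\Pi_n=\prod_{t<n}(\beta+\alpha\eps_t),\quad U=\sum_{n\ge0}\Pi_n,\quad \ell=\min\{n\ge1:\Pi_n<1\},\quad \Pi^*=\max_{0\le n<\ell}\Pi_n .
\]
Suppose that $\rho<1\le m_2$. The variable $\log(\beta+\alpha\eps)$ is nonlattice and $\E\{(\beta+\alpha\eps)^\kappa\log^+(\beta+\alpha\eps)\}<\infty$. Hence $x^\kappa\PP(U>x)$ has a finite limit as $x\to\infty$ \citep[Theorem 4.1]{Goldie}, and $x^\kappa\PP(\Pi^*>x)$ has a positive limit \citep[Theorem 1]{Igle}. Thus
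\begin{equation}\label{tails}
\PP(U>x)\le Cx^{-\kappa},\qquad \PP(\Pi^*>x)\ge cx^{-\kappa},\qquad x\ge1 .
\end{equation}
If $m_2<1$, then $\E U^2<\infty$ by Minkowski's inequality.

\begin{lemma}\label{L1}
Let $g_t,g'_t\in[0,1]$ be finite adapted sequences, with one-step conditional means $\bar g_t,\bar g'_t$, and let $x>0$. Each of the inequalities $\sum g_t\ge\frac12\sum\bar g_t-x$ and $\sum g_t\le2\sum\bar g_t+x$ holds with probability at least $1-e^{-x}$. If $\bar g_t\le C_1\bar g'_t$ for all $t$, then $\sum g_t\le(4C_1+1)(\sum g'_t+x)$ with probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-g}\le1-g/2$ and $e^g\le1+2g$. So $\exp\sum(\bar g_t/2-g_t)$ and $\exp\sum(g_t-2\bar g_t)$ are supermartingales, and Markov's inequality gives the first two claims. The third follows by combining them.
\end{proof}

The next lemma replaces an eigenvalue condition. As in \cite{HRW}, the idea is that the latest innovations cannot cancel each other. Here they also enter a denominator.

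\begin{lemma}\label{L2}
Let $(\eps_j)_{j\in M}$ be finitely many independent copies of $\eps$. Let $Z_j=a_j(\eps_j+e_j)$ with constants $a_j>0$ and $0\le e_j\le\bar e$, and let $H=H_0+\sum b_jZ_j$ with constants $H_0>0$ and $b_j\ge0$. Let $F$ be a continuous function of $(Z_j)$. Suppose that, for each $j$, its difference quotients in $Z_j$ are either all at least $1/4$ or all at most $-1/4$. Then
\[
\E\Big(\sum_{j\in M}Z_j^2/H^2\Big)\le C\,\E(F^2/H^2),
\]
where $C$ depends only on $\bar e$ and the law of $\eps$.
\end{lemma}

\begin{proof}
Choose $\gamma>1$ such that $\mathcal I=[1/\gamma,\gamma]$ has positive probability. Then $\sigma^2=\var(\eps\mid\eps\in\mathcal I)>0$. Let $\mathcal J=\{j:\eps_j\in\mathcal I\}$, and let $\mathcal H$ be generated by $\mathcal J$ and $(\eps_j)_{j\notin\mathcal J}$. Given $\mathcal H$, the remaining variables are independent, and $H$ varies by a factor of at most $\gamma^2$. The centered projections of $F$ on the single variables are orthogonal, so
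\[
\E(F^2\mid\mathcal H)\ge\sum_{j\in\mathcal J}\var\{\E(F\mid\mathcal H,\eps_j)\mid\mathcal H\}\ge\frac{\sigma^2}{16}\sum_{j\in\mathcal J}a_j^2 .
\]
Since $Z_j\le a_j(\gamma+\bar e)$ for $j\in\mathcal J$, we get $\E(F^2/H^2)\ge c\sum_j\E\{\one(\eps_j\in\mathcal I)Z_j^2/H^2\}$.

Now fix all variables except $\eps_j=x$, and write $f(x)=Z_j/H$. The function $f$ is nondecreasing and $f(x)/x$ is nonincreasing. Hence $f(x)\le\max(1,\gamma x)f(1/\gamma)$ everywhere, while $f\ge f(1/\gamma)$ on $\mathcal I$. As $\E\eps^2<\infty$, it follows that $\E f(\eps)^2\le C\,\E\{f(\eps)^2\one(\eps\in\mathcal I)\}$. This removes the indicators.
\end{proof}

The following lemma is the source of the rate. It shows that no network in the class can hide a link more effectively than Remark \ref{rem1} suggests.

\begin{lemma}\label{L3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $A\in\G(N,\delta,d)$ and $j\in S_i$. For every interval $I$ of $n$ days,
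\[
\PP\{V_{ij}(I)<cnv(\delta)/d^2\}\le C\exp\{-cnv(\delta)/d^2\}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large.

\emph{Step 1: excursions.} Label the day before the first day of $I$ as day $0$. Define $\Pi_t$ and $\ell$ from the innovations $(\eps_{jt})_{t\ge0}$. The first excursion consists of the days $0,\ldots,\ell-1$. The next begins on day $\ell$ and is defined in the same way, and so on. The innovations in each excursion are independent of the past, and have the same law in all excursions. Also $\PP(\ell>t)\le\E\Pi_t=(\alpha+\beta)^t$.

Consider one excursion, with its first day relabeled $0$. Put
\[
\widetilde U_0=1,\qquad \widetilde U_{t+1}=1+(\beta+\alpha\eps_{jt})\widetilde U_t,\qquad \widetilde X_t=\eps_{jt}\widetilde U_t .
\]
Then $\widetilde U_t\ge\Pi_t$ and $X_{jt}\ge\omega\widetilde X_t$. Let $K_0=2/(1-\rho)$. Let $\nu$ be the first $t<\ell$ with $\widetilde X_t>\delta/K_0$. If there is none, let $\nu$ be the first maximizer of $\widetilde X_t$ over $t<\ell$. Set $\Gamma=\min(\widetilde X_\nu,\delta)^2$, so that $\Gamma\ge\min(\max_{t<\ell}\widetilde X_t,\delta/K_0)^2$. We claim that
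\begin{equation}\label{EG}
\E\Gamma\ge cv(\delta).
\end{equation}
Since $\widetilde X_0=\eps_{j0}$, we always have $\E\Gamma\ge c$, which settles the case $m_2<1$. If $\Pi^*=\Pi_t>1$, then $\alpha\widetilde X_{t-1}\ge\Pi_t-\beta\Pi_{t-1}\ge(1-\beta)\Pi^*$. For $m_2\ge1$, (\ref{tails}) therefore also gives $\E\Gamma\ge c\int_1^\delta x^{1-\kappa}dx$. Together the two bounds prove (\ref{EG}).

\emph{Step 2: the indirect effect of the burst.} Put $R=\mu_{i,\nu+1}-\lambda X_{j\nu}/d_i$. Let $\mathcal H$ be generated by the past $\F_{-1}$ and by $(\eps_{jt})_{t\ge0}$. Both $\nu$ and $\Gamma$ are $\mathcal H$-measurable. The means $y_{lt}=\E(\mu_{lt}\mid\mathcal H)$ follow the recursion (\ref{RM}) with $\eps_{lt}$ replaced by one for $l\ne j$. By linearity,
\[
\E(R\mid\mathcal H)=g_0\omega+\sum_{l=1}^Ng_l\mu_{l0},
\]
where the $g_l\ge0$ are functions of $(\eps_{jt})_{t\ge0}$ alone.

To bound $\sum_{l\ge0}g_l$, run the recursion for $y$ with $\omega$ and all starting values replaced by one. We show by induction that, for $t\le\nu$,
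\[
y_{lt}\le K_0\quad(l\neq j),\qquad y_{jt}\le K_0\widetilde U_t .
\]
For $t<\nu$ we have $\widetilde X_t\le\delta/K_0$. Since $w_{lj}\le1/\delta$ and $w_{jj}=0$,
\begin{align*}
y_{l,t+1}&\le1+\rho K_0+\lambda K_0\widetilde X_t/\delta\le2+\rho K_0=K_0\qquad(l\ne j),\\
y_{j,t+1}&\le1+\lambda K_0+(\beta+\alpha\eps_{jt})K_0\widetilde U_t\le K_0\widetilde U_{t+1}.
\end{align*}
This completes the induction. The term in $X_{j\nu}$ has been removed from $R$, so $\sum_{l\ge0}g_l\le1+\rho K_0\le K_0$.

Define the nonrandom vector $\pi$ by $\pi_l=\E(\Gamma g_l)/(K_0\E\Gamma)$, $1\le l\le N$. It is the same for all excursions, its entries sum to at most one, and
\[
\E(\Gamma R\mid\F_{-1})\le K_0(\omega+\pi^\top\mu_0)\,\E\Gamma .
\]
Call the excursion \emph{calm} if $\pi^\top\mu_0\le K_1$, where $K_1\ge1$ is chosen below. Let $K_2=2K_0(\omega+K_1)$. For a calm excursion, Markov's inequality gives $\E\{\Gamma\one(R\le K_2)\mid\F_{-1}\}\ge\E\Gamma/2$. When $R\le K_2$,
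\[
s_{ij,\nu+1}=\frac{\lambda X_{j\nu}/d_i}{\lambda X_{j\nu}/d_i+R}\ge\frac{\lambda\omega\sqrt\Gamma/d}{\lambda\omega+K_2}.
\]
By (\ref{EG}), every calm excursion therefore satisfies
\begin{equation}\label{calm}
\E(s_{ij,\nu+1}^2\mid\F_{-1})\ge cv(\delta)/d^2 .
\end{equation}
The variable $s_{ij,\nu+1}$ is known at the end of the excursion.

\emph{Step 3: many excursions are calm.} Return to the original labels. Put $\mathbf B=(\alpha+\beta)\mathbf I+\lambda W$, $\rho'=(1+\rho)/2$ and $\xi_t=\sum_{k\ge0}(\rho')^{-k}\pi^\top\mathbf B^k\mu_t$. The row sums of $\mathbf B$ are at most $\rho$. Hence $\xi_t\ge\pi^\top\mu_t$, $\E\xi_t\le C$ and $\E(\xi_{t+1}\mid\F_{t-1})\le C_1+\rho'\xi_t$, with $C_1$ independent of $K_1$. With $c_1=(1-\rho')/2$, this yields
\[
\E(K_1+\xi_{t+1}\mid\F_{t-1})\le(K_1+\xi_t)\exp\{C_1/K_1-c_1\one(\xi_t>K_1)\}.
\]
By iteration,
\begin{equation}\label{occ}
\E\exp\Big\{c_1\sum_{t=0}^{n-1}\one(\xi_t>K_1)\Big\}\le Ce^{C_1n/K_1}.
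\end{equation}
Let $n_1=\lfloor n/(2\E\ell)\rfloor$. Since $\ell$ has an exponential moment, the first $n_1$ excursions lie within the days $0,\ldots,n-1$, except with probability $Ce^{-cn}$. If $K_1$ is large, (\ref{occ}) shows that at most $n_1/2$ of these days have $\xi_t>K_1$, again except with probability $Ce^{-cn}$. On these events at least $n_1/2$ of the first $n_1$ excursions are calm. Apply Lemma \ref{L1} to the variables $s_{ij,\nu+1}^2$ of the first $n_1$ excursions. Use (\ref{calm}) and take $x$ to be a small multiple of $nv(\delta)/d^2$.
\end{proof}

We now introduce the candidate that will win. Let $c_*>0$ solve $\E\chi(c_*,\eps)=0$, and put $\Psi(r)=\E\chi(c_*r,\eps)$. For $r\ne1$,
\[
\frac{\Psi(r)}{\chi(r,1)}=\E\frac{2c_*\eps(r+1)}{(c_*r+\eps)(c_*+\eps)}\ge\E\frac{2c_*\eps}{(c_*+\eps)^2}=:c_0>0 .
\]
In all the upper bounds $T\ge C\log N$ with $C$ large. For stock $i$, let $m^\circ$ be a candidate with set $S_i$ whose four numbers differ from $c_*\bar\omega,c_*\alpha,c_*\lambda,\beta$ by at most $T^{-2}$ on the logarithmic scale. Let
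\[
\Omega_0=\{\max_i\zeta_i\le\beta^{1-T/2}/T\}\in\F_0 .
\]
Under Assumption \ref{A2}, $\PP(\Omega_0^c)\le CNT\beta^{T/2}\le1/(4N)$. In Theorem \ref{T3}, $\Omega_0$ always holds. In Lemmas \ref{L4} and \ref{L5} we condition on $\F_0$ and work on $\Omega_0$.

By (\ref{rep}), $|\log\{m^\circ_t/(c_*\mu_{it})\}|\le C/T$ for $t\in I_0$. Since $\chi(a,b)=\tanh\{\frac12\log(a/b)\}$, every $\F_{t-1}$-measurable $y>0$ satisfies
\begin{equation}\label{drift}
\big|\E\{\chi(y,X_{it})\mid\F_{t-1}\}-\Psi(y/m^\circ_t)\big|\le C/T,\qquad t\in I_0 .
\end{equation}

\begin{lemma}\label{L4}
Let Assumption \ref{A1} hold and let $C_\tau$ be large. With probability at least $1-1/(4N)$, for every $i$ and every candidate $m$ with $S(m)\ne S_i$,
\[
\Lambda_i(m,m^\circ)\ge\sum_{j\in S_i\setminus S(m)}\{cV_{ij}(I_0)-2\tau\}+\frac\tau2\,|S(m)\setminus S_i| .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $m$, and write $\chi_t=\chi(m_t,m^\circ_t)$. The summand in (\ref{test}) is at most $|\chi_t|$ in absolute value. By (\ref{drift}) and $|\chi(\sqrt r,1)|\ge|\chi(r,1)|/2$, its conditional mean is at least $c_0\chi_t^2/2-C/T$. Hoeffding's lemma and the associated exponential supermartingale show that, with probability at least $1-e^{-x}$, the sum in (\ref{test}) is at least
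\[
(c_0/4)\sum_{t\in I_0}\chi_t^2-C(1+x).
\]

Let $M=S_i\setminus S(m)$ and $Z_j=p_2^\circ X_{j,t-1}/d_i$, where $p_2^\circ$ belongs to $m^\circ$. Condition on $\F_{t-2}$ and $(\eps_{l,t-1})_{l\notin M}$. Then $F=m_t-m^\circ_t$ has slope $-1$ in each $Z_j$, $j\in M$, and Lemma \ref{L2} applies with $H=m_t+m^\circ_t$. Either $H\le3m^\circ_t$ or $\chi_t^2\ge1/9$, so
\[
\sum_{j\in M}s_{ijt}^2\le C\Big(\sum_{j\in M}Z_j^2/H^2+\chi_t^2\Big).
\]
Hence $\E(\sum_Ms_{ijt}^2\mid\F_{t-2})\le C\,\E(\chi_t^2\mid\F_{t-2})$. Both variables are $\F_{t-1}$-measurable. By Lemma \ref{L1}, $\sum_MV_{ij}(I_0)\le C(\sum\chi_t^2+x)$ with probability at least $1-2e^{-x}$.

There are at most $T^{12}N^k$ candidates with $|S(m)\triangle S_i|=k$. Take $x=20kL$ and sum the failure probabilities over the candidates, $k\ge1$ and $i$. With the stated probability,
\[
\Lambda_i(m,m^\circ)\ge c\sum_{j\in M}V_{ij}(I_0)-C_2kL+\tau\{|S(m)\setminus S_i|-|M|\}
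\]
for all of them. It remains to take $C_\tau\ge2C_2$.
\end{proof}

\begin{lemma}\label{L5}
Let Assumption \ref{A1} hold, and choose $K$ and $\eta$ as in Theorem \ref{T2}. Run a pass for stock $i$ with the grid point of $m^\circ$ and trial degree $d_i\ge1$. Suppose that $I$ begins on day $t_0$, that $\widetilde S$ is $\F_{t_0-2}$-measurable, and that $|\widetilde S\triangle S_i|\le k$. Let $S^+$ be the output, and let $x\ge1$. With probability at least $1-3e^{-x}$, the following implication holds:
\[
\min_{j\in S_i}V_{ij}(I)\ge C\tau\quad\Longrightarrow\quad|S^+\triangle S_i|\le C(kL+kx)/\tau .
\]
If $\E e^{a/\eps}<\infty$ for some $a>0$, then $kx$ may be replaced by $x$.
\end{lemma}

\begin{proof}
Write $S=S_i$, and omit the index $t$ when considering a single day. Put $\Delta_j=u_j-\one(j\in S)$ and $M=\{j:|\Delta_j|\ge1/2\}$. Define $\chi=\chi(\widehat m,m^\circ)$, $r=m^\circ/\widehat m$, and
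\[
D=\sum_j\Delta_jq_j,\quad G=\min(D^2,|D|),\quad Q=\sum_{j\in M}q_j^2,\quad R=\sum_{j\notin M}|\Delta_j|q_j^2 .
\]
Sums without an index run over $t\in I$.

\emph{Step 1: the potential.} Let $\Phi=-\sum_{j\in S}\log u_j-\sum_{j\notin S}\log(1-u_j)\ge0$. Initially $\Phi\le k\log(1+N)+1\le3kL$. We have $\partial\Phi/\partial\theta_j=\Delta_j$ and $\partial^2\Phi/\partial\theta_j^2\le|\Delta_j|$. The update in step 2 of the pass has size at most $2\eta q_j\le1/7$, so it changes $|\Delta_j|$ by a factor of less than three. Its contribution to $\Phi$ is therefore at most
\[
-\eta\psi\Delta_jq_j+7\eta^2q_j^2\Delta_j\,\mathrm{sgn}(\theta_j)+6\eta^2|\Delta_j|q_j^2 .
\]
For $j\notin M$ we have $\Delta_j\,\mathrm{sgn}(\theta_j)=-|\Delta_j|$.

The shift in step 3 is larger than the preceding update, so it restores $\|u-\one_{\widetilde S}\|_1\le2k$. It reduces this norm by a factor of at most two, so the norm exceeds $k$ throughout the shift. The derivative of $\Phi$ along the shift is $|\widetilde S\triangle S|-\|u-\one_{\widetilde S}\|_1\le0$. Summing over the days gives
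\begin{equation}\label{pot}
\eta\sum\psi D+\eta^2\sum R\le3kL+13\eta^2\sum Q .
\end{equation}
Moreover $\|\Delta\|_1\le3k$, so $|D|\le3Kk$.

\emph{Step 2: pathwise bounds.} By (\ref{fix}), $\sum_ju_jq_j=1-B/\widehat m<1$ and $D=1-B/\widehat m-\sum_{j\in S}q_j$. If $Z_j\le K\widehat m$ for all $j\in S$, then $D=1-r$. Otherwise $1-r\le D\le-1$. In both cases
\begin{equation}\label{path}
\chi^2\le G,\qquad\chi D\ge G/3 .
\end{equation}
For $j\in M\setminus S$ we have $u_j\ge1/2$, so $\sum_{j\in M\setminus S}q_j<2$. Also $\sum_{j\in S}q_j\le1+|D|$. Considering $|D|\le1$ and $|D|>1$ separately, we obtain
\begin{equation}\label{Qpath}
Q\le8\min(Q,1)+4KG .
\end{equation}

\emph{Step 3: wrong weights cause prediction errors.} Let $g=\min(1,9\chi^2+16R/K)$. We claim that
\begin{equation}\label{claim}
\E\{\min(Q_t,1)\mid\F_{t-2}\}\le C\,\E(g_t\mid\F_{t-2}),
\end{equation}
with $C$ independent of $K$ and $\eta$. The weights $u_{jt}$, the set $M$ and the number $B_t$ are determined by $\F_{t-2}$ and $\eps_{i,t-1}$. Condition on these and on $\eps_{l,t-1}$ for all $l\notin M$. For $j\in M$, the variable $Z_j$ has the form required in Lemma \ref{L2}, with $e_j=bY^b_{j,t-1}/\mu_{j,t-1}\le C$ by (\ref{rep}).

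The function $\varphi(y)=\sum_{j\notin S\cup M}u_j\min(Z_j,Ky)$ is now fixed. It is concave, nondecreasing and eventually constant. Let $y_0\ge0$ be the smallest point at which its right derivative is at most $1/4$. Put
\[
E_0=B+\sum_{j\in S\cup M}u_jZ_j,\qquad F=E_0+\varphi(m^\circ\vee y_0)-m^\circ,\qquad H=E_0+\varphi(y_0)+m^\circ .
\]
Recall that $m^\circ=B+\sum_{j\in S}Z_j$. The slope of $F$ in $Z_j$ is at least $1/2$ for $j\in M\setminus S$, and at most $1/2+1/4-1$ for $j\in M\cap S$. So Lemma \ref{L2} applies. Also $|F|\le H$, because $\varphi(m^\circ\vee y_0)\le\varphi(y_0)+m^\circ/4$.

Consider the event $\mathcal E=\{m^\circ\ge y_0,\ 1/2\le r\le2\}$. Outside $\mathcal E$ we have $g=1$. Indeed, if $r\notin[1/2,2]$, then $9\chi^2\ge1$. If $r\ge1/2$ and $m^\circ<y_0$, then the indices $j\notin S\cup M$ with $Z_j>Km^\circ$ have total weight above $1/(4K)$. Each has $q_j\ge K/2$, so $R\ge K/16$.

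On $\mathcal E$, no index in $S\cup M$ is truncated in (\ref{fix}). Thus $\widehat m$ is a fixed point of $f(y)=E_0+\varphi(y)$. Since $f(y)$ is nondecreasing and $f(y)/y$ is nonincreasing, $f(m^\circ)$ lies between $m^\circ$ and $\widehat m$. Hence $|F|\le|\widehat m-m^\circ|$ and $(\widehat m+m^\circ)/3\le H\le f(m^\circ)+m^\circ\le4\widehat m$.

On and off $\mathcal E$ we therefore have
\[
F^2/H^2\le g,\qquad\min(Q,1)\le16\sum_{j\in M}Z_j^2/H^2+g .
\]
Lemma \ref{L2} now proves (\ref{claim}). By Lemma \ref{L1}, (\ref{path}) and (\ref{Qpath}), with probability at least $1-2e^{-x}$,
\begin{equation}\label{Qsum}
\sum Q\le\frac{C_3}{K}\sum R+(C_3+4K)\sum G+C_3x,
\end{equation}
where $C_3$ does not depend on $K$ or $\eta$. Fix $K\ge\max(2,26C_3)$. From now on constants may depend on $K$.

\emph{Step 4: the martingale term.} By (\ref{drift}) and (\ref{path}),
\[
\E(\psi D\mid\F_{t-1})\ge c_0G/3-C|D|/T .
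\]
Also $|\psi D|\le|D|$ and $D^2\le3KkG$. Hoeffding's lemma with exponent $c_0/(9Kk)$ shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{mart}
\sum\psi D\ge c\sum G-Ckx .
\end{equation}

Suppose next that $1/\eps$ has an exponential moment. By convexity there are $a_0,C_4>0$ with $\log\E e^{9ac_*/\eps}\le aC_4$ for $0\le a\le a_0$. Let $D_0=\max(1,4C_4)$. If $|D|\le D_0$, then $D^2\le D_0G$, and Hoeffding's lemma gives
\[
\log\E(e^{-a\psi D}\mid\F_{t-1})\le-a(c_0G/6-C/T)\qquad\text{for }0<a\le c_0/(3D_0).
\]
If $|D|>D_0$, then $D<0$ and $r\ge|D|$. Since $m^\circ\le2c_*\mu_{it}$, we get $X_{it}/\widehat m\ge|D|\eps_{it}/(2c_*)$. So $\psi\le-1/2$ unless $|D|<6c_*/\eps_{it}$, and in either case $\psi D\ge|D|/2-9c_*/\eps_{it}$. This gives $\log\E(e^{-a\psi D}\mid\F_{t-1})\le-aG/4$ for $0<a\le a_0$. One fixed exponent thus serves on all days, and (\ref{mart}) holds with $x$ in place of $kx$.

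\emph{Step 5: the output.} Insert (\ref{Qsum}) and (\ref{mart}) into (\ref{pot}), and fix $\eta$ so small that the terms in $\sum G$ on the right are absorbed on the left. The terms in $\sum R$ are absorbed by the choice of $K$. This bounds $\sum(G+R)$, and (\ref{Qsum}) then gives
\begin{equation}\label{total}
\sum(\chi^2+Q)\le C(kL+kx),
\end{equation}
with $x$ in place of $kx$ under the extra condition.

Each $j\in S^+\setminus S$ contributes at least $\tau$ to $\sum Q$, so $\tau|S^+\setminus S|\le\sum Q$. For $j\in S$ put $\tilde s_j=Z_j/m^\circ\ge cs_{ijt}$. The condition on $V_{ij}(I)$ ensures that $\sum\tilde s_j^2\ge5\tau$. On days with $r\ge1/2$ we have $\tilde s_j\le2q_j$. On the other days $\sum_{j\in S}\tilde s_j^2\le1\le9\chi^2$. If $j\in S\setminus S^+$, then $q_j^2$ sums to less than $\tau$ over the days on which $j\notin M$. Hence
\[
5\tau|S\setminus S^+|\le4\tau|S\setminus S^+|+4\sum Q+9\sum\chi^2 .
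\]
The lemma follows from (\ref{total}).
\end{proof}

The lower bound needs one more fact: up to the level $\delta$, feedback through the network does not increase the order of the truncated second moment.

\begin{lemma}\label{L6}
Let Assumptions \ref{A1} and \ref{A2} hold, let $A\in\G(N,\delta,d)$, and put $f(x)=\min(x^2,\delta x)$. Then $\E f(\mu_{lt})+\E f(X_{lt})\le Cv(\delta)$ for every $l$.
\end{lemma}

\begin{proof}
We use $f(x+y)\le4f(x)+4f(y)$ and $f(xy)\le(y+y^2)f(x)$. Let $\varrho=\lambda/(1-\alpha-\beta)<1$ and $K_3=2\omega/(1-\varrho)$, and put $O_{lt}=\{\omega+\lambda(WX_t)_l-K_3\}_+$. Define stationary sequences by
\[
U_{l,t+1}=1+(\beta+\alpha\eps_{lt})U_{lt},\qquad\mu'_{l,t+1}=O_{lt}+(\beta+\alpha\eps_{lt})\mu'_{lt}.
\]
Then $\mu_{lt}\le K_3U_{lt}+\mu'_{lt}$ and $\E\mu'_{lt}=\E O_{lt}/(1-\alpha-\beta)$. For fixed $t$, the $U_{lt}$ are independent copies of $U$. By (\ref{tails}) and $\kappa>1$, or by $\E U^2<\infty$ when $m_2<1$, we have $\E f(U)\le Cv(\delta)$. Further,
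\[
O_{lt}\le K_3\Big(\lambda\sum_kw_{lk}U_{kt}\eps_{kt}-\frac{1+\varrho}2\Big)_++\lambda\sum_kw_{lk}\mu'_{kt}\eps_{kt}.
\]
Split $\lambda\sum_kw_{lk}U_{kt}\eps_{kt}$ according to whether $U_{kt}\eps_{kt}$ exceeds $\delta$. The large terms have total mean at most $Cv(\delta)/\delta$. The sum of the small terms has mean at most $\varrho$. Its variance is at most $Cv(\delta)/\delta$, because $\sum_kw_{lk}^2\le1/\delta$. Apply $(x-a)_+\le x^2/(4a)$ to this centered sum, with $a=(1-\varrho)/2$. We obtain
\[
\max_l\E O_{lt}\le Cv(\delta)/\delta+\varrho\max_l\E O_{lt}.
\]
The maximum is finite, so $\E\mu'_{lt}\le Cv(\delta)/\delta$. Therefore $\E f(\mu_{lt})\le C\E f(U)+4\delta\E\mu'_{lt}\le Cv(\delta)$. The bound for $X_{lt}$ follows from $\E\eps^2<\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}}

(i) Since $d<N$, the condition on $T$ with a large constant makes $Tv(\delta)/d^2$ exceed any prescribed multiple of $L$. By Lemma \ref{L3} and a union bound over the links, with probability at least $1-1/(4N)$ every $V_{ij}(I_0)$ is so large that the terms $cV_{ij}(I_0)-2\tau$ in Lemma \ref{L4} are positive. On this event, on $\Omega_0$ and on the event of Lemma \ref{L4}, the candidate $m^\circ$ is a winner for every stock. Hence $\widehat A=A$.

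(ii) \emph{Step 1: the networks.} Form $n_B=\lfloor N/(\delta+d-1)\rfloor\ge\lfloor\sqrt N/2\rfloor$ blocks. Each block is a complete bipartite graph between $\delta$ \emph{hubs} and $d-1$ \emph{leaves}. The remaining stocks are isolated. Call this network $A^0$. For $e=1,\ldots,n_B$, obtain $A^e$ by joining two hubs of block $e$. All these networks belong to $\G_s(N,\delta,d)$.

Give the statistician all innovations up to day $0$ as well. Their law does not depend on the network, and for each network they determine $\mu_1$ and $h_1$. Let $\PP_e$ be the law of the enlarged data. By Fano's inequality, the average error probability over $e\ge1$ is at least
\[
1-\{\max_e\KL(\PP_e\,\|\,\PP_0)+\log2\}/\log n_B .
\]
It therefore suffices to prove that
\begin{equation}\label{KL}
\KL(\PP_e\,\|\,\PP_0)\le C\{1+Tv(\delta)/d^2\}.
\end{equation}
Fix $e$, let $i,j$ be the two joined hubs, and take expectations under $\PP_e$.

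\emph{Step 2: starting values.} Put $J(a,b)=(a-b)^2/(ab)$. By the chain rule and Assumption \ref{A3}(a),
\[
\KL(\PP_e\,\|\,\PP_0)\le C\sum_{t\le T}\sum_l\E\{J(\mu^e_{lt},\mu^0_{lt})+J(h^e_{lt},h^0_{lt})\},
\]
where the superscript indicates the network used to compute the conditional levels from the data. Both equations have the form (\ref{rep}), with filter $Y^b$ for $b=\beta$ or $b=\beta_r$. We treat them together. Write the two levels as $a^e_{lt}+b^{t-1}\zeta^e_l$ and $a^0_{lt}+b^{t-1}\zeta^0_l$. The terms $a_{lt}$ are bounded below by a positive constant, and the $\zeta_l$ are nonnegative. Hence the product of the two levels is at least $cb^{t-1}|\zeta^e_l-\zeta^0_l|$, and their $J$-distance is at most
\[
2J(a^e_{lt},a^0_{lt})+Cb^{t-1}|\zeta^e_l-\zeta^0_l| .
\]

Let $\|x\|=\sum_ld^0_l|x_l|$, with the degrees of $A^0$. By symmetry, $\|W^0x\|\le\|x\|$. The matrix $W^e-W^0$ has two nonzero rows, each with absolute sum $2/d$. So $\E\|(W^e-W^0)X_t\|\le C$. The starting values come from the two stationary solutions driven by the same innovations. Subtracting their recursions gives
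\[
(1-\rho)\E\|\mu^e_1-\mu^0_1\|\le C,\qquad(1-\beta_r)\E\|h^e_1-h^0_1\|\le(\alpha_r+\lambda_r)\E\|\mu^e_1-\mu^0_1\|+C .
\]
The two solutions agree at isolated stocks. Thus $\sum_l\E|\zeta^e_l-\zeta^0_l|\le C$, and the starting values contribute $O(1)$ to (\ref{KL}).

\emph{Step 3: masking.} We have $a^e_{lt}=a^0_{lt}$ unless $l\in\{i,j\}$ and $t\ge2$. By symmetry consider $l=i$. A bar over $X$, $Y$, $\mu$ or $\eps$ will denote the average over the leaves of block $e$. The difference $a^e_{i,t+1}-a^0_{i,t+1}$ equals $(Y^b_{j,t+1}-\bar Y^b_{t+1})/d$ times $\lambda$ or $\lambda_r$, and $a^e_{i,t+1}/a^0_{i,t+1}\ge1/2$. Therefore
\begin{equation}\label{Jb}
J(a^e_{i,t+1},a^0_{i,t+1})\le C\{d^{-2}+\min(y^2,y)\},\qquad y=\frac{Y^b_{j,t+1}}{d(1+\bar Y^b_{t+1})}.
\end{equation}
Let $\mathcal E_s=\{\bar\eps_s\ge1/2\}$. This event is independent of $\F_{s-1}$ and $\eps_{js}$, and $\PP(\mathcal E_s^c)\le C/d$ by Chebyshev's inequality. Every leaf $l$ has $\mu_{ls}\ge\lambda(Y_{is}+Y_{js})/\delta$. So on $\mathcal E_s$,
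\[
Y_{is}+Y_{js}\le(2\delta/\lambda)\bar X_s .
\]
We also have $X_{j,s-1}\le Y_{js}$ for $s\ge2$, and by (\ref{rep}),
\[
Y^b_{j,t+1}\le C\eps_{jt}(1+Y_{it}+Y_{jt}+\bar Y_t+\beta^{t-1}\zeta_j)+\sum_{s=2}^tb^{t-s+1}X_{j,s-1}.
\]
Combining these bounds,
\[
Y^b_{j,t+1}\le C\delta(1+\eps_{jt})(1+\bar Y^b_{t+1})+C\eps_{jt}\bar Y_t+\Xi_t,
\]
where
\[
\Xi_t=C\eps_{jt}\{(Y_{it}+Y_{jt})\one(\mathcal E_t^c)+\beta^{t-1}\zeta_j\}+\sum_{s=2}^tb^{t-s+1}X_{j,s-1}\one(\mathcal E_s^c)
\]
has mean at most $C(d^{-1}+\beta^t)$. In addition, $Y^b_{j,t+1}\le(1+\eps_{jt})(\mu_{jt}+Y^b_{jt})$. Hence $y\le C(y_1+y_2+y_3)$ with
\[
y_1=\frac{(1+\eps_{jt})\min(\mu_{jt}+Y^b_{jt},\delta)}d,\qquad y_2=\frac{\eps_{jt}\bar Y_t}{d(1+\bar Y^b_{t+1})},\qquad y_3=\frac{\Xi_t}d,
\]
and $\min(y^2,y)\le C(y_1^2+y_2^2+y_3)$.

With $f$ as in Lemma \ref{L6}, $\min(b^kx,\delta)^2\le b^kf(x)$. That lemma and Minkowski's inequality give $\E y_1^2\le Cv(\delta)/d^2$. If $b\ge\beta$, then $\bar Y_t\le\bar Y^b_{t+1}/b$, so $\E y_2^2\le C/d^2$. If $b<\beta$, then $\E\eps^{-2}<\infty$ by Assumption \ref{A3}(b). Jensen's inequality, with weights proportional to the levels of the leaves, gives
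\begin{equation}\label{Jensen}
\E\{(\bar\mu_t/\bar X_t)^2\mid\F_{t-1}\}\le\E\eps^{-2}.
\end{equation}
Since $\bar Y_t\le\bar\mu_t/\alpha$ and $\bar Y^b_{t+1}\ge\bar X_t$, again $\E y_2^2\le C/d^2$. Finally, $\E y_3\le C(d^{-2}+\beta^t)$. Summing (\ref{Jb}) over $t$ proves (\ref{KL}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}}

In both cases, Lemma \ref{L3} shows that $V_{ij}(I)$ exceeds any prescribed multiple of $\tau$, with probability at least $1-1/(4N)$. This holds simultaneously for all links, for $I_0$ and for all intervals used by the passes. Lemma \ref{L4} covers all candidates at once. It thus suffices to show that $m^\circ$ is on the list of every stock. This is automatic if $d_i=0$. Otherwise consider the run with the grid point of $m^\circ$ and trial degree $d_i$.

(i) The output of a pass that ends on day $t_0-1$ is $\F_{t_0-2}$-measurable. Apply Lemma \ref{L5} to the passes in turn, conditionally on their inputs, with $x=10L$. If $C_\tau$ is large, each pass turns at most $k$ errors into at most $k/2$. The first input has $d_i\le2^{n_d-1}$ errors. The last output has at most $1/2$ error, and so equals $S_i$. The failure probabilities sum to at most $3Nn_de^{-10L}\le1/(4N)$.

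(ii) For each $k$ there are at most $N^k$ sets $\widetilde S$ with $|\widetilde S\triangle S_i|\le k$. Apply the second form of Lemma \ref{L5} to each of these nonrandom sets, with $I=I_0$ and $x=10kL$. With probability at least $1-1/(4N)$, the implication in that lemma holds for all of them, for all stocks and all values of $k$ in use. It therefore holds for the data-dependent inputs, and the errors are halved as before.

A list has $O(dT^{12})$ members. Equation (\ref{fix}) is piecewise linear and is solved by sorting, in $O(N\log N)$ operations. Since $d\le T$ and $\log N\le T$, the passes and comparisons cost $NT^{O(1)}$ operations for each stock. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}}

(i) The recursion gives $\E\mu_{iT}\le C^T$. So with probability at least $1-e^{-T}$,
\[
\sum_{t=2}^T\log\frac{\mu_{it}}{\beta\mu_{i,t-1}}\le CT .
\]
The summands are nonnegative. Hence $\mu_{it}\le C\mu_{i,t-1}$ on all but $T/20$ days. By Chernoff's bound, $\eps_{i,t-1}\ge c$ on all but $T/20$ days, with probability at least $1-e^{-cT}$. With probability at least $1-1/(4N)$, both statements hold for all stocks. For every link $\{i,j\}$ there are then at least $T/4$ days in $I_0$ with
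\[
s_{ijt}^2+s_{jit}^2\ge2s_{ijt}s_{jit}=\frac{2\lambda^2\eps_{i,t-1}\eps_{j,t-1}}{d_id_j}\cdot\frac{\mu_{i,t-1}}{\mu_{it}}\cdot\frac{\mu_{j,t-1}}{\mu_{jt}}\ge\frac c{d^2}.
\]
Thus $V_{ij}(I_0)+V_{ji}(I_0)\ge cT/d^2$, which exceeds any prescribed multiple of $\tau$.

Take a network candidate with a wrong adjacency matrix, and sum the inequality of Lemma \ref{L4} over the stocks whose sets are wrong. Each missing link contributes $c\{V_{ij}(I_0)+V_{ji}(I_0)\}-4\tau>0$, and each false link contributes $\tau$. The collection of the candidates $m^\circ$ therefore beats it, and $\widehat A^{\rm sym}=A$.

(ii) Use the networks of Theorem \ref{T1}(ii) with $\delta=2$. Now $\zeta=0$ under every hypothesis, and only (\ref{RM}) is observed. By (\ref{rep}), $\bar\mu_t=\bar\omega+\alpha\bar Y_t+\lambda(Y_{it}+Y_{jt})/2$, so $\mu_{jt}\le C\bar\mu_t$. Also $Y_{j,t+1}\le(\beta/\alpha+\eps_{jt})\mu_{jt}$. The quantity $y$ in (\ref{Jb}), with $b=\beta$, is therefore at most $C(1+\eps_{jt})\bar\mu_t/(d\bar X_t)$. By (\ref{Jensen}), $\E y^2\le C/d^2$. Hence $\KL(\PP_e\,\|\,\PP_0)\le CT/d^2$, and Fano's inequality completes the proof. \qed

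\end{document}
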